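# Extremal linear quantile regression with Weibull-type tails when the quantiles are not linear

Claude

*Autonomous unpublished manuscript*

Abstract: **We determine what extremal linear quantile regression estimates when the conditional tails are of Weibull type, with asymptotically proportional cumulative hazards, but the conditional quantiles are not linear. For bounded covariates of fixed dimension, and under a uniform von Mises condition, intermediate regression quantiles approach the supporting hyperplanes of the concave envelope of the tail scale at the covariate mean. Their value at the sample mean is asymptotically normal at every intermediate level, with no rank condition on the covariates of the exceedances. Under Hölder, design-mass and negligible-bias conditions, this yields a simultaneous upper confidence bound for the entire nonlinear extreme quantile surface, with asymptotically exact coverage. Away from the mean, the tail-coefficient estimators of He, Wang and Tong can fail. For a smooth, strongly concave scale model with Gaussian, gamma or Weibull errors, and a positive continuous design density on a convex set, they are consistent there if and only if the number of exceedances is of larger order than $\ln n$.**

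Key words and phrases: Asymptotic normality, Concave envelope, Extreme conditional quantiles, Misspecification, Simultaneous confidence bound, Weibull-type distributions.

## 1. Introduction

A distribution has a Weibull-type tail with coefficient $\theta$ if its cumulative hazard is regularly varying with index $1/\theta$. In the presence of covariates, such tails have been estimated by kernel smoothing (de Wet et al., 2016; Gardes and Girard, 2016). He, Wang and Tong (2020), hereafter HWT, used linear regression quantiles instead. They obtained Pickands- and Hill-type estimators of $\theta$ and an extrapolation estimator of extreme conditional quantiles.

The theory in HWT has two structural assumptions. First, after a linear shift, the conditional cumulative hazard is asymptotically a continuous function $K(x)$ times a baseline. Second, the tail quantiles are exactly linear in $x$. The first assumption allows any positive $K$, but the two together force $K^{-\theta}$ to be linear. HWT also report, in their Remark 2, that $\theta$ is often estimated more stably at the covariate mean, although their theorems give the same rate at every point. We therefore ask what their estimators do for a general $K$, and whether the mean then plays a special role.

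The limit theory that we know for extremal regression quantiles assumes a correct linear model. This includes Smith (1994), Knight (2001), Chernozhukov (2005), and the high-dimensional results of Tang, Wang and Li (2024). Misspecification was studied by Kim and White (2003) and Angrist, Chernozhukov and Fernández-Val (2006) at central quantile levels, where the Hessian is nonsingular. In our problem the normalized Hessian can become singular. Yang (2025) found a related degeneracy in heavy-tailed tail index regression, and proved normality under a lower bound on the smallest eigenvalue. The regression quantile at the covariate mean was studied by Jurečková and Picek (2014) and Jurečková (2016) in the linear model.

In this paper, we drop linearity and keep bounded covariates and the tail conditions. We obtain four results.

1. The fitted hyperplane approaches the lowest linear majorants of $K^{-\theta}$, with height measured at the mean. The exceedances concentrate where the hyperplane touches $K^{-\theta}$.
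2. At the sample mean, the estimators of $\theta$ remain consistent, and are asymptotically normal about their population values. This holds for every intermediate sequence, however fast the exceedance design degenerates.
3. Under Hölder, design-mass and negligible-bias conditions, the extrapolated hyperplane gives an asymptotically exact simultaneous upper confidence bound for the true extreme quantile surface. No bandwidth is involved.
4. For smooth concave surfaces satisfying condition (A5) below, the variance at every other point is larger by a diverging factor, which we identify. At the level recommended by HWT, arbitrarily slight curvature can make the estimators of $\theta$ diverge at every point except the mean.

Section 2 gives the assumptions, and Section 3 the estimators and theorems. Section 4 discusses diagnostics, variances and examples. The proofs are in the Supplementary Material that follows. All results are asymptotic, and no numerical study is reported.

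## 2. Model and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from $(X,Y)$. Here $X=(1,Z')'\in\mathbb R^d$ has support $\mathcal X$, mean $\mu=(1,z_0')'$ and sample mean $\bar X$, and $d$ is fixed. The conditional survival function $\bar F(\cdot|x)$ is continuous, and $q_Y(\tau|x)=\inf\{y:\bar F(y|x)\le\tau\}$. Put
$$H(y|x)=-\ln\bar F(y|x),\qquad Q(t|x)=q_Y(e^{-t}|x).$$
Throughout, $\tau=\tau_n\to0$, $t=\ln(1/\tau)$, and $k=n\tau\to\infty$.

Let $\rho_\tau(y)=y(1\{y>0\}-\tau)$, and let $\hat\beta(\tau)$ be any measurable minimizer of $\sum_i\rho_\tau(Y_i-X_i'b)$. Its subgradient condition provides rank scores $a_i$ (Gutenbrunner and Jurečková, 1992) with
$$1\{Y_i>X_i'\hat\beta(\tau)\}\le a_i\le 1\{Y_i\ge X_i'\hat\beta(\tau)\},\qquad \sum_i a_iX_i=k\bar X. \tag{2.1}$$
The population coefficient $\beta(\tau)$ minimizes $\mathrm E\{\rho_\tau(Y-X'b)-\rho_\tau(Y)\}$, which is convex and, under (A1) below, coercive. We do not assume that $x'\beta(\tau)=q_Y(\tau|x)$.

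Let $\mathrm P_\tau$ be the law of $X$ given $Y>X'\beta(\tau)$, with expectation $\mathrm E_\tau$ and $L^2$-norm $\|\cdot\|_\tau$. Write $w_\tau$ for its density with respect to the law of $X$. The first-order condition for $\beta(\tau)$ gives
$$w_\tau(x)=\bar F(x'\beta(\tau)|x)/\tau,\qquad \mathrm E_\tau X=\mu. \tag{2.2}$$
Define
$$\ell_\tau(x)=\frac{x'\beta(\tau)}{\mu'\beta(\tau)},\qquad v_\tau=\mathrm E_\tau\ell_\tau^2 .$$

The basic conditions are as follows.

(A1) The support $\mathcal X$ is compact, and $\mathrm E(XX')$ is nonsingular.

(A2) $Q(t|x)/V(t)\to\sigma(x)$ uniformly on $\mathcal X$ as $t\to\infty$, for some $V>0$ and some continuous $\sigma>0$.

(A3) $Q(\cdot|x)$ is differentiable on a half-line not depending on $x$, and $t\,\partial_t\ln Q(t|x)\to\theta\in(0,\infty)$ uniformly on $\mathcal X$.

To measure the bias, put
$$\eta(t)=\sup_{x\in\mathcal X,\ r\ge t/2}|r\,\partial_r\ln Q(r|x)-\theta|,\qquad \varepsilon_n=\eta(t)+\frac{\ln t}{t}.$$
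Two further conditions are used only where stated.

(A4) There are $\alpha_1\in(0,1]$ and $\alpha_2,C>0$ such that, for all $x,\tilde x\in\mathcal X$, large $t$, and $r\in(0,1]$,
$$|Q(t|x)-Q(t|\tilde x)|\le CV(t)|x-\tilde x|^{\alpha_1},\qquad \mathrm P(|X-x|\le r)\ge r^{\alpha_2}/C.$$

(A5) We have $d\ge2$, and $Z$ has a convex support on which its density $f_Z$ is continuous and positive. For large $t$, $Q(t|x)$ is twice continuously differentiable in $z$ on this support. There are a regularly varying $\lambda(t)\to\infty$, with $\lambda(t)=O(t)$, and a continuous positive-definite $\Gamma(z)$ such that
$$-\frac{t\,\nabla_z^2Q(t|x)}{\theta\lambda(t)Q(t|\mu)}\to\Gamma(z)\quad\text{uniformly}.$$

**Remark 1.** Conditions (C1), (C3), (C4) and (C5)(ii) of HWT imply (A1)–(A3), without their linear model. Indeed, in their notation, take $V=H_u^{-1}$. Then (C1) gives (A2) with $\sigma=K^{-\theta}$, while (C4) and (C5)(ii) give $\partial_tQ(t|x)\sim\theta V(t/K(x))/t$ uniformly. Under the linear model, $\sigma$ is a limit of linear functions, and so is linear; compare Theorem 3.1 of Chernozhukov (2005).

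## 3. The estimators and their limits

### 3.1 Estimators of the tail-coefficient and of extreme quantiles

Fix distinct $s_1,\dots,s_J\in(0,1]$, and constants $\pi_j$ with $\sum_j\pi_j=0$ and $\sum_j\pi_j\ln(1/s_j)=1$. Both families of estimators in HWT have the form
$$\hat\theta_n(x)=t\sum_{j=1}^J\pi_j\ln\{x'\hat\beta(s_j\tau)\}.$$
Let $\theta_n(x)$ be the same expression with $\beta$ in place of $\hat\beta$, and put
$$\Lambda=\sum_{j,l}\frac{\pi_j\pi_l}{\max(s_j,s_l)}>0.$$
For a level $\psi_n$ with $\kappa_n=\ln\psi_n/\ln\tau\to\kappa\in(1,\infty)$, their extrapolation estimator is
$$\hat q_{n,\mathrm E}(\psi_n|x)=x'\hat\beta(\tau)\,\kappa_n^{\hat\theta_n},\qquad \hat\theta_n=\hat\theta_n(\bar X).$$
We estimate $v_\tau$ by
$$\hat v=\frac1k\sum_i a_i\left\{\frac{X_i'\hat\beta(\tau)}{\bar X'\hat\beta(\tau)}\right\}^2 .$$
By Theorem 1, all these quantities are well defined with probability tending to one.

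### 3.2 The concave envelope

The value at $\mu$ of the least concave majorant of $\sigma$ is
$$\bar\sigma=\min\{\mu'b:\ x'b\ge\sigma(x)\text{ for all }x\in\mathcal X\}. \tag{3.1}$$
Let $\mathcal B$ be the set of minimizers. It is nonempty and compact, because (A1) gives $\mu'b=\mathrm E|X'b|\ge c|b|$ for feasible $b$. Problem (3.1) is a population analogue of the linear program that defines the most extreme regression quantile (Smith, 1994).

Define $\bar q(\psi)$ as in (3.1), with $q_Y(\psi|\cdot)$ in place of $\sigma$. If $q_Y(\psi|\cdot)$ is concave on a convex support, then $\bar q(\psi)=q_Y(\psi|\mu)$.

### 3.3 Asymptotic results

We first identify the limit of the regression quantiles.

**Theorem 1.** *Suppose (A1)–(A3) hold. Then*
$$\operatorname{dist}\{\beta(\tau)/V(t),\mathcal B\}\to0,\qquad \operatorname{dist}\{\hat\beta(\tau)/V(t),\mathcal B\}\xrightarrow{P}0.$$
*Moreover, $\|\ln w_\tau\|_\tau=o(t)$ and $\|\ell_\tau-\sigma/\bar\sigma\|_\tau\to0$.*

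Thus the exceedances concentrate where the hyperplane touches $\sigma$. This may be a single point, so $\mathrm E_\tau(XX')$ may have a singular limit. The next theorem needs no condition on this matrix.

**Theorem 2.** *Suppose (A1)–(A3) hold. For every intermediate sequence $\tau$,*
$$\frac t\theta\ln\frac{\bar X'\hat\beta(\tau)}{\mu'\beta(\tau)}=\frac1k\sum_{i=1}^n\Big[\ell_\tau(X_i)1\{Y_i>X_i'\beta(\tau)\}-\tau\Big]+o_P(k^{-1/2}).$$
*Furthermore, $1\le v_\tau=O(1)$ and $\hat v/v_\tau\xrightarrow{P}1$.*

**Theorem 3.** *Suppose (A1)–(A3) hold. Then $\theta_n(\mu)\to\theta$ and*
$$\frac{\sqrt k\,\{\hat\theta_n-\theta_n(\mu)\}}{\theta\sqrt{\Lambda v_\tau}}\xrightarrow{d}\mathrm N(0,1).$$
*If (A4) also holds, then $\theta_n(\mu)-\theta=O(\varepsilon_n)$.*

Next, the smallest ratio of the extrapolated hyperplane to the true surface has a normal limit, whatever the shape of the contact set.

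**Theorem 4.** *Suppose (A1)–(A3) hold. Then $\inf_{x\in\mathcal X}\hat q_{n,\mathrm E}(\psi_n|x)/q_Y(\psi_n|x)\xrightarrow{P}1$. If (A4) also holds and $\sqrt k\,\varepsilon_n\to0$, then both*
$$\frac{\sqrt k}{\ln\kappa_n}\ln\inf_{x\in\mathcal X}\frac{\hat q_{n,\mathrm E}(\psi_n|x)}{q_Y(\psi_n|x)}\qquad\text{and}\qquad\frac{\sqrt k}{\ln\kappa_n}\ln\frac{\hat q_{n,\mathrm E}(\psi_n|\bar X)}{\bar q(\psi_n)}$$
*equal $\sqrt k(\hat\theta_n-\theta)+o_P(1)$. Under these conditions, let $p\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put*
$$U_n(x)=\hat q_{n,\mathrm E}(\psi_n|x)\exp\Big\{\Phi^{-1}(p)\,\hat\theta_n\sqrt{\Lambda\hat v/k}\,\ln\kappa_n\Big\}.$$
*Then*
$$\mathrm P\{q_Y(\psi_n|x)\le U_n(x)\text{ for all }x\in\mathcal X\}\to p,\qquad U_n(\mu)/\bar q(\psi_n)=1+O_P(k^{-1/2}).$$

By the definition of $\bar q$, the average height of $U_n$ is within a factor $1+O_P(k^{-1/2})$ of that of the best linear upper bound computed from the true distribution.

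Finally, we show that the mean cannot in general be replaced by another point.

**Theorem 5.** *Suppose (A1)–(A3) and (A5) hold, and write $\lambda=\lambda(t)$ and $\Gamma_0=\Gamma(z_0)$. Then $\mathcal B$ has a single element $b^*$, and the following hold.*

(i) *Under $\mathrm P_\tau$, $\sqrt\lambda(Z-z_0)\xrightarrow{d}\mathrm N(0,\Gamma_0^{-1})$. Also, $v_\tau\to1$.*

(ii) *For each fixed $x=(1,z')'\in\mathcal X\setminus\{\mu\}$, we have $\theta_n(x)-\theta=O(\sqrt\lambda\,\varepsilon_n)$ and*
$$\sqrt{k/\lambda}\,\{\hat\theta_n(x)-\theta_n(x)\}\xrightarrow{d}\mathrm N\left(0,\ \theta^2\Lambda\Big(\frac{\mu'b^*}{x'b^*}\Big)^2(z-z_0)'\Gamma_0(z-z_0)\right).$$

(iii) *At such a point, $k/\lambda\to\infty$ is necessary for $\hat\theta_n(x)\xrightarrow{P}\theta$. It is sufficient if $\sqrt\lambda\,\varepsilon_n\to0$. If $k/\lambda\to0$, then $|\hat\theta_n(x)|\xrightarrow{P}\infty$.*

## 4. Miscellaneous issues

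### 4.1 Interpreting the diagnostic plot

HWT check the tail assumption by plotting $\ln\{\bar X'\hat\beta(\tau)\}$ against $\ln\ln(1/\tau)$. Theorem 3, applied to pairs of levels, shows that on any fixed grid $s_j\tau$ this plot is asymptotically straight with slope $\theta$, for every $\sigma$. A straight plot is therefore no evidence for linearity.

For example, let $Z$ be uniform on $[-1,1]$ and $\sigma(x)=1+z^2$. The envelope is the constant $2$, so $\hat q_{n,\mathrm E}(\psi_n|x)/q_Y(\psi_n|x)\xrightarrow{P}2/(1+z^2)$. The tail-coefficient is estimated correctly, while the quantile at the mean is overestimated by a factor of two.

### 4.2 Comparison of asymptotic variances

Under the linear model, $w_\tau\equiv1$ and $v_\tau\to\mathrm E\sigma^2(X)/\{\mathrm E\sigma(X)\}^2$. This agrees with the factor $\mu'\Omega_1\mu$ in HWT, and exceeds one under heteroscedasticity. Under (A5), the factor is one, as in a sample without covariates. Thus curvature removes the cost of heteroscedasticity at the mean, and multiplies the variance elsewhere by a factor of order $\lambda$. This gives one explanation of the observation in Remark 2 of HWT.

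### 4.3 Model validation

Let $Y=m(Z)+\sigma(Z)e$, where $e$ is independent of $Z$ and is Gaussian, gamma or Weibull. Suppose $m$ and $\sigma>0$ are Hölder continuous, and the design satisfies (A1) and the mass bound in (A4). Finite supports are allowed.

Let $V$ be the inverse cumulative hazard of $e$. Then $Q=m+\sigma V$, and the usual tail expansions give $t\,\partial_t\ln V(t)=\theta+O(\ln t/t)$. Hence (A1)–(A4) hold, with
$$\varepsilon_n=O\{\ln t/t+\sup|m|/V(t)\}.$$
In particular, Theorem 4 applies with $k=k_0\ln\ln n$, the choice recommended by HWT.

If the design is as in (A5), and $m$ and $\sigma$ are twice continuously differentiable, Theorem 5 gives two sharp thresholds at each $x\ne\mu$.

(M1) Let $m=0$ and let $\nabla^2\sigma$ be negative definite. Then $\lambda=t$ and $\Gamma=-\nabla^2\sigma/\{\theta\sigma(z_0)\}$. The estimator $\hat\theta_n(x)$ is consistent if and only if $k/\ln n\to\infty$.

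(M2) Let $\sigma=1$ and $e\sim\mathrm N(0,1)$, and let $\nabla^2m$ be negative definite. Then $\lambda=\sqrt t$ and $\Gamma=-\sqrt2\,\nabla^2m$. The estimator $\hat\theta_n(x)$ is consistent if and only if $k/\sqrt{\ln n}\to\infty$.

Here $t$ may be replaced by $\ln n$ because $t\asymp\ln n$ whenever $k\le\sqrt n$. In both models, $k=k_0\ln\ln n$ gives $|\hat\theta_n(x)|\xrightarrow{P}\infty$ for every $x\neq\mu$.

## Supplementary Material

The letters $c,C$ denote positive constants that do not depend on $n$, $t$ or $x$. We write $\beta,\hat\beta,w,\ell,V$ for the quantities at level $\tau$, and set
$$H_0(x)=H(x'\beta|x)=t-\ln w(x),\qquad I_i=1\{Y_i>X_i'\beta\}.$$
A subscript $i$ on a function means evaluation at the $i$th observation. Estimators are held fixed inside $\mathrm E_\tau$.

The variable $T=H(Y|X)$ is standard exponential and independent of $X$. Almost surely, at most $d$ residuals vanish. Indeed, any $d+1$ covariate vectors satisfy a nontrivial linear relation, and their responses satisfy it with probability zero.

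We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a VC-subgraph class with envelope $\bar f$, indexed measurably by a Euclidean parameter,
$$\mathrm E\sup_f\Big|\sum_{i=1}^n(f_i-\mathrm Ef)\Big|\le C(n\mathrm E\bar f^2)^{1/2}, \tag{S.1}$$
where $C$ depends only on the VC index.

### S1. Proof of Theorem 1

**Lemma 1.** *Assume (A1)–(A3), and fix $0<c_0<C_0$. Uniformly in $x\in\mathcal X$ and $y/V\in[c_0,C_0]$, the hazard $h=\partial_yH$ exists for large $t$, and*
$$\frac{H(y|x)}t=\Big\{\frac y{\sigma(x)V}\Big\}^{1/\theta}+o(1),\qquad \frac{\theta y\,h(y|x)}{H(y|x)}=1+o(1).$$
*The last error is $O(\eta(t))$ wherever $H(y|x)\ge t/2$.*

*Proof.* Integrating (A3) and using (A2) gives $Q(rt|x)/V(t)\to r^\theta\sigma(x)$, uniformly in $x$ and locally uniformly in $r>0$. Since $H(\cdot|x)$ is the inverse of $Q(\cdot|x)$, the first assertion follows. The others follow from the formula for the derivative of an inverse. ∎

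*Proof of Theorem 1.* We treat the population and the sample together. Let $\mathbb P$ be the true or the empirical law. Correspondingly, let $b$ be $\beta/V$ or $\hat\beta/V$, and let $a$ be $1\{Y>X'\beta\}$ or the rank score. In both cases $\mathbb P(aX)=\tau\mathbb PX$.

For $\epsilon\in(0,1)$ and any open ball $G$ meeting $\mathcal X$, Lemma 1 gives
$$\frac{\mathbb P\{Y>(1+\epsilon)\sigma(X)V\}}\tau\to0,\qquad \frac{\mathbb P\{X\in G,\ Y>(1-\epsilon)\sigma(X)V\}}\tau\to\infty. \tag{S.2}$$
For the empirical law, these limits hold in probability, by the Markov and Chebyshev inequalities. By the subsequence criterion, we may assume that they hold almost surely for rational $\epsilon$ and a countable base of balls, and that $\mathbb PX\to\mu$.

Since $\mathbb P(Y>VX'b)\le\tau$, the second limit shows that eventually
$$\sup_{x\in G\cap\mathcal X}x'b/\sigma(x)>1-\epsilon. \tag{S.3}$$
Take $b^*\in\mathcal B$ and $\gamma=(1+\epsilon)b^*$. If $aX'(b-\gamma)>0$, then $Y>(1+\epsilon)\sigma(X)V$. Hence the first limit in (S.2) gives
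$$(\mathbb PX)'(b-\gamma)=\tau^{-1}\mathbb P\{aX'(b-\gamma)\}\le o(1)\,|b-\gamma|. \tag{S.4}$$

Suppose that $|b|\to\infty$ and $b/|b|\to b_0$ along a subsequence. Then (S.3) gives $x'b_0\ge0$ on $\mathcal X$, and (S.4) gives $\mu'b_0\le0$. Thus $X'b_0=0$ almost surely, contradicting (A1). So $b$ is bounded. Its limit points are feasible in (3.1) by (S.3), and optimal by (S.4).

Consequently, for fixed $0<c_0<C_0$ and all $x\in\mathcal X$,
$$x'\beta/V,\quad x'\hat\beta/V\ \in[c_0,C_0], \tag{S.5}$$
with probability tending to one. We work on this event from now on.

By Lemma 1, $\inf_xH_0(x)\ge t-o(t)$, so $\sup\ln^+w=o(t)$. Since $w\ln^2w\le1$ for $w\le1$,
$$\|\ln w\|_\tau\le1+\sup\ln^+w=o(t). \tag{S.6}$$
Thus $\|H_0/t-1\|_\tau\to0$. Finally, $x'\beta/V=\sigma(x)\{H_0(x)/t\}^\theta+o(1)$ uniformly, $H_0/t$ is bounded, and $\mu'\beta/V\to\bar\sigma$. This proves the last assertion. ∎

### S2. Further lemmas

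Conditions (A1)–(A3) are assumed from here on. By (S.5), $c\le\ell\le C$. Put
$$\delta(t)=\eta(t)+\sup_{r\ge t}r^{-1}\big(1+\|\ln w_{e^{-r}}\|_{e^{-r}}\big).$$
This function decreases to zero by Theorem 1.

**Lemma 2.** *For large $t$, $\beta(e^{-t})$ is unique and locally Lipschitz in $t$. For almost every such $t$, the function $\dot D(x)=(t/\theta)\,\partial_t\ln(x'\beta)$ satisfies $\|\dot D-1\|_\tau\le C\delta(t)$. For fixed $s\in(0,1]$,*
$$\frac t\theta\ln\frac{\mu'\beta(s\tau)}{\mu'\beta(\tau)}=\ln\frac1s+O(\delta(t)),\qquad \mathrm E|w_{s\tau}(X)-w_\tau(X)|=O(\delta(t)).$$

*Proof.* Let $t,\tilde t$ lie in a unit interval far enough out, with corresponding $\beta,\tilde\beta$ and $\tau,\tilde\tau$. By Lemma 1 and (S.5), the conditional density is bounded below between $x'\beta$ and $x'\tilde\beta$. Hence (2.2) gives
$$(\tilde\tau-\tau)\mu'(\beta-\tilde\beta)\ge c_*|\beta-\tilde\beta|^2,$$
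where $c_*>0$ depends only on the interval. This proves uniqueness and the Lipschitz property.

Let $g(x)=\theta x'\beta\,h(x'\beta|x)/t$. Lemma 1 gives $c\le g\le C$ and $|g-1|\le C\{\eta(t)+|H_0/t-1|\}$. Thus $\|g-1\|_\tau\le C\delta(t)$.

We have $\partial_t\ln w=1-g\dot D$, so differentiating (2.2) gives $\mathrm E_\tau\{X(g\dot D-1)\}=0$. The function $\ell(\dot D-1)$ is linear in $x$. Therefore
$$\mathrm E_\tau\{\ell g(\dot D-1)^2\}=-\mathrm E_\tau\{\ell(\dot D-1)(g-1)\},$$
and $\|\dot D-1\|_\tau\le C\delta(t)$ by the Cauchy–Schwarz inequality. Since $\mathrm E_\tau\ell=1$, it follows that
$$(t/\theta)\,\partial_t\ln(\mu'\beta)=\mathrm E_\tau(\ell\dot D)=1+O(\delta(t)),\qquad \mathrm E|\partial_tw|=\mathrm E_\tau|1-g\dot D|=O(\delta(t)).$$
Integrate both over $[t,t+\ln(1/s)]$. ∎

**Lemma 3.** *Under (A4), $\sup\ln w\le C\ln t$, $\delta(t)=O(\varepsilon_n)$, and $\min_xH(x'\hat\beta|x)=t+O_P(\ln t)$.*

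*Proof.* Let $b$ be $\beta$ or $\hat\beta$, and put $r=H(x'b|x)$ and $\tilde r=H(\tilde x'b|\tilde x)$. Both are of order $t$, and
$$|Q(r|x)-Q(\tilde r|x)|\le|(x-\tilde x)'b|+|Q(\tilde r|\tilde x)-Q(\tilde r|x)|\le CV|x-\tilde x|^{\alpha_1}.$$
Since $\partial_rQ\ge cV/t$ in this range, $|r-\tilde r|\le Ct|x-\tilde x|^{\alpha_1}$. Thus $H(x'b|x)$ oscillates by at most a constant $C_1$ on balls of radius $t^{-1/\alpha_1}$. It follows that $1=\mathrm Ew(X)\ge c\,w(x)t^{-\alpha_2/\alpha_1}$ for every $x$. With (S.6), this proves the first two assertions.

Let $\hat r=\min_xH(x'\hat\beta|x)$. By (2.1), $k\le\#\{i:T_i\ge\hat r\}$. Since $\#\{i:T_i\ge t+1\}/k\xrightarrow{P}e^{-1}$, we have $\hat r\le t+1$ with probability tending to one.

For the lower bound, cover $\mathcal X$ by at most $Ct^{d/\alpha_1}$ of the above balls, centered in $\mathcal X$. Fix $L>(d+\alpha_2)/\alpha_1$. In each ball, the number of observations with $T_i>t-L\ln t$ is binomial with mean at least $ckt^{L-\alpha_2/\alpha_1}$. By Chebyshev's inequality and a union bound, all these numbers exceed $k$ with probability tending to one. If $\hat r<t-L\ln t-C_1$, then in one ball all these observations have $a_i=1$. This contradicts $\sum_ia_i=k$. ∎

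For the sampling error, define
$$\hat D(x)=\frac t\theta\,\frac{x'(\hat\beta-\beta)}{x'\beta},\qquad \hat\Delta(x)=H(x'\hat\beta|x)-H_0(x).$$
By the mean value theorem, $\hat\Delta=\hat g\hat D$, where $\hat g(x)=\theta x'\beta\,h(y^*|x)/t$ for some $y^*$ between $x'\beta$ and $x'\hat\beta$. Lemma 1 gives $c\le\hat g\le C$.

Let $\Psi(u)=u^2$ for $|u|\le1$, and $\Psi(u)=2|u|-1$ otherwise. This function is convex, and $\Psi(ru)\le r^2\Psi(u)$ for $r\ge1$. Put
$$M_n=1+kt/\sqrt n,\qquad R_n=M_n+(kM_n)^{1/4}.$$
Both are $o(\sqrt k)$, because $t\sqrt\tau\to0$. The next lemma replaces the usual quadratic expansion of the objective function.

**Lemma 4.**

(i) *$k\mathrm E_\tau\Psi(\hat D)=O_P(M_n)$ and $\|\hat g-1\|_\tau=o_P(1)$.*

(ii) *$k\mathrm E_\tau(X\hat\Delta)=\sum_iX_i(I_i-\tau)+O_P(R_n)$.*

(iii) *$\sum_i|a_i-I_i|+\sum_ia_i|X_i'(\hat\beta-\beta)|/V=o_P(k)$.*

*Proof.* Let $S=T-H_0(X)$. Then
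$$\mathrm P(S>s|X=x)=\min\{1,\tau w(x)e^{-s}\},\qquad 1\{S_i>\hat\Delta_i\}\le a_i\le1\{S_i\ge\hat\Delta_i\}. \tag{S.7}$$
Choose constants $c_1>0$ and $A\geq 2$ with $2\le\hat g/c_1\le A$, and put $\hat u=c_1\hat D$. This function belongs to the $d$-dimensional space $\mathcal D$ of functions $u(x)=x'\gamma_u/\ell(x)$, and $|\gamma_{\hat u}|\le Ct$.

*Step 1: an envelope.* For $M\ge1$, the set $B=\{u\in\mathcal D:k\mathrm E_\tau\Psi(u)\le M\}$ is compact and has nonempty interior. As in Auerbach's lemma, choose $u^{(1)},\dots,u^{(d)}\in B$ whose coefficient vectors have the largest absolute determinant. By Cramer's rule, each $u\in B$ is a combination of these with coefficients in $[-1,1]$. Thus $\bar u=\sum_j|u^{(j)}|$ satisfies
$$|u|\le\bar u\ \text{ for all }u\in B,\qquad k\mathrm E_\tau\Psi(\bar u)\le d^2k\mathrm E_\tau\Psi(\bar u/d)\le d^2M. \tag{S.8}$$

*Step 2: a truncated score.* Define
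$$\chi(u,s)=\begin{cases}u\,1\{s>u\},&u\ge-1,\\ -1\{s>-1-\ln|u|\},&u<-1.\end{cases}$$
For $u\in\mathcal D$, the subgraph $\{(x,s,r):r<\chi(u(x),s)\}$ is a fixed Boolean combination of the sets
$$\{u(x)\ge-1\},\quad\{u(x)<s\},\quad\{u(x)>r\},\quad\{u(x)<-e^{-1-s}\},$$
and of sets not depending on $u$. Hence the functions $\ell(X)\chi(u(X),S)$ form a VC-subgraph class, with index bounded in terms of $d$.

For $u\in B$, this class has the envelope
$$\bar f=C\big[\min(\bar u,S^+)+\min(\bar u,1)\,1\{S>-1-\ln^+\bar u\}\big].$$
By (S.7) and (S.8), $n\mathrm E\bar f^2\le Ck\mathrm E_\tau\Psi(\bar u)\le CM$. So the supremum $W$ in (S.1) for this class satisfies $\mathrm EW\le C\sqrt M$.

Now let $u=\nu\hat u$ with $\nu\in(0,1]$. Then $u$ and $\hat\Delta$ have the same sign, and $|\hat\Delta|\ge2|u|$. Also, $-1-\ln|u|\ge u$ for $u<-1$. Thus (S.7) gives
$$a_iu_i\le\chi(u_i,S_i)\quad\text{for every }i.$$
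Where $u<0$, we have $u\ge\hat\Delta\ge-H_0$. So the minimum in (S.7) equals its second term at the thresholds that occur in $\chi$. Treating $u$ as fixed, we obtain
$$n\mathrm E\{\ell\chi(u,S)\}=k\mathrm E_\tau\{\ell\bar\chi(u)\},$$
where $\bar\chi(u)=ue^{-u}$ for $u\ge-1$, and $\bar\chi(u)=eu$ for $u<-1$. In both cases $u-\bar\chi(u)\ge c\Psi(u)$.

On the other hand, (2.1) and (2.2) give $\sum_ia_i\ell_iu_i=k\mathrm E_\tau(\ell u)+k(\bar X-\mu)'\gamma_u$. Hence, whenever $u=\nu\hat u\in B$,
$$\sum_i\ell_i\{\chi(u_i,S_i)-a_iu_i\}+ck\mathrm E_\tau\Psi(u)\le W+k|(\bar X-\mu)'\gamma_u|, \tag{S.9}$$
and every term on the left is nonnegative.

*Step 3: proof of (i).* Take $M=LM_n$ with $L\ge1$. If $\hat u\notin B$, choose $\nu$ so that $k\mathrm E_\tau\Psi(\nu\hat u)=M$. Then (S.9) gives $cM\le W+Ckt|\bar X-\mu|$. By Markov's inequality, this has probability at most $C/\sqrt L$. The first claim in (i) follows.

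Where $|\hat D|\le1$, Lemma 1 gives $\hat g=H_0/t+o(1)$ uniformly. Moreover, $\mathrm P_\tau(|\hat D|>1)=O_P(M_n/k)$, and $\hat g$ is bounded. The second claim now follows from (S.6).

For (ii) and (iii), it suffices to fix $L$ and work on the event $\hat u\in B$.

*Step 4: the region $\bar u>1$.* By (S.8), $k\mathrm E_\tau(\bar u;\bar u>1)=O(M_n)$. By (S.7), the expected number of observations with $\bar u_i>1$ and $S_i>-A-\ln\bar u_i$ is therefore $O(M_n)$. These include all observations in this region with $I_i=1$.

Consider any other observation in this region with $a_i>0$. It has $\hat\Delta_i\le S_i<-A$, so $\hat u_i<-1$. It also has $S_i\le-1-\ln|\hat u_i|$, so $\chi(\hat u_i,S_i)=0$. Thus $a_i\le\chi(\hat u_i,S_i)-a_i\hat u_i$. Applying (S.9) with $\nu=1$, we conclude that
$$\sum_i(a_i+I_i)1\{\bar u_i>1\}+k\mathrm E_\tau(|\hat\Delta|;\bar u>1)=O_P(M_n). \tag{S.10}$$

*Step 5: the region $\bar u\le1$.* Here $a_i\ne I_i$ implies that the observation lies in $\mathcal N=\{\bar u\le1,\ |S|\le A\bar u\}$. By (S.7) and (S.8),
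$$n\mathrm P(\mathcal N)\le Ck\mathrm E_\tau(\bar u;\bar u\le1)=O(\sqrt{kM_n}).$$
In this region, $|X_i'(\hat\beta-\beta)|/V\le C/t$. Together with (S.10), these facts prove (iii).

Apply (S.1) to the coordinates of $X1_{\mathcal N}(1\{Y>X'b\}-1\{Y>X'\beta\})$, for $b\in\mathbb R^d$. At $b=\hat\beta$, the restriction on $S$ in $\mathcal N$ is redundant. Since at most $d$ residuals vanish,
$$\sum_iX_i(a_i-I_i)1\{\bar u_i\le1\}=k\mathrm E_\tau\{X(e^{-\hat\Delta}-1);\bar u\le1\}+O_P\{(kM_n)^{1/4}\}.$$
On this region, $|e^{-\hat\Delta}-1+\hat\Delta|\le C\bar u^2$. Using (S.8) and (S.10), we get
$$\sum_iX_i(a_i-I_i)=-k\mathrm E_\tau(X\hat\Delta)+O_P(R_n).$$
By (2.1), this is (ii). ∎

The last lemma uses Jacobi's representation of a least squares solution as an average of elemental solutions; see Ben-Tal and Teboulle (1990).

**Lemma 5.** *Fix $0<c<C$. Uniformly over measurable functions $\omega$ with values in $[c,C]$, the solution of $\mathrm E_\tau(\omega XX')\gamma=\mu$ satisfies $|\gamma|\le e^{o(t)}$.*

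*Proof.* Let $\Pi=\det(X_1,\dots,X_d)$, and write $\mu=\mathrm E_\tau(\omega X\cdot\omega^{-1})$. Cramer's rule and the Cauchy–Binet formula give
$$\gamma_j=\frac{\mathrm E\{\Pi\,\Pi^{(j)}\prod_{i\le d}\omega_iw_i\}}{\mathrm E\{\Pi^2\prod_{i\le d}\omega_iw_i\}},$$
where $\Pi^{(j)}$ is the bounded determinant obtained by replacing the $j$th coordinate of each $X_i$ with $1/\omega_i$.

It suffices to consider subsequences along which $\beta/V\to b$. By Lemma 1, $\ln w=-t\{\phi+o(1)\}$ uniformly, where $\phi(x)=\{x'b/\sigma(x)\}^{1/\theta}-1$ is continuous. Let $\phi_*$ be the infimum of $\sum_{i\le d}\phi(x_i)$ over linearly independent $x_1,\dots,x_d\in\mathcal X$.

The numerator is at most $e^{-t\{\phi_*+o(1)\}}$ in absolute value. For any $\epsilon>0$, restricting to a small neighborhood of a near-minimizer shows that the denominator is eventually at least $c_\epsilon e^{-t(\phi_*+\epsilon)}$. ∎

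### S3. Proofs of Theorems 2–5

*Proof of Theorem 2.* We first show that
$$k\mathrm E_\tau(\ell\hat D)=\sum_i\ell_i(I_i-\tau)+o_P(\sqrt k). \tag{S.11}$$
We treat separately the subsequences on which $kt\le\sqrt n$ and $kt>\sqrt n$.

Suppose $kt\le\sqrt n$, so that $M_n\le2$. Multiplying Lemma 4(ii) by $\beta/(\mu'\beta)$ gives (S.11) with $\hat\Delta$ in place of $\hat D$. By Lemma 4(i),
$$k\mathrm E_\tau|\hat\Delta-\hat D|\le k\|\hat g-1\|_\tau\{\mathrm E_\tau\Psi(\hat D)\}^{1/2}+Ck\mathrm E_\tau\Psi(\hat D)=o_P(\sqrt k).$$

Suppose $kt>\sqrt n$. Then $R_n/\sqrt k\le C\{t\sqrt\tau+(t/\sqrt n)^{1/4}\}=O(\tau^{1/9})$. Take $\gamma$ from Lemma 5 with $\omega=\hat g/\ell$, and put $f(x)=x'\gamma$. Since $\ell\hat D$ is linear, the definition of $\gamma$ gives $\mathrm E_\tau(f\hat\Delta)=\mathrm E_\tau(\ell\hat D)$. Since $|\gamma|R_n=o(\sqrt k)$, Lemma 4(ii) gives (S.11) with $f_i$ in place of $\ell_i$ on the right.

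It remains to replace $f$ by $\ell$. We have
$$\mathrm E_\tau\{\omega(f-\ell)X\}=\mathrm E_\tau\{(1-\hat g)X\}.$$
Testing against the linear function $f-\ell$ gives $\|f-\ell\|_\tau\le C\|\hat g-1\|_\tau=o_P(1)$. Now write
$$\sum_i(f_i-\ell_i)(I_i-\tau)=\Big\{\sum_i(f_i-\ell_i)I_i-k\mathrm E_\tau(f-\ell)\Big\}-k\Big(\gamma-\frac\beta{\mu'\beta}\Big)'(\bar X-\mu).$$
Expand $f-\ell$ in a deterministic orthonormal basis of the linear functions in $L^2(\mathrm P_\tau)$. Each basis function gives a centered sum with variance at most $k$. So the first term is $O_P(\sqrt k)\|f-\ell\|_\tau$. The second is $O_P(\sqrt{k\tau}\,e^{o(t)})$. Both are $o_P(\sqrt k)$, which proves (S.11).

By (2.2), $\mathrm E_\tau(\ell\hat D)=(t/\theta)(\mu'\hat\beta/\mu'\beta-1)$. Replacing $\mu'\hat\beta$ with $\bar X'\hat\beta$ changes this by $O_P(t/\sqrt n)=o_P(k^{-1/2})$. Also, $\tau\sum_i(\ell_i-1)=o_P(\sqrt k)$ and $\sum_i(\ell_iI_i-\tau)=O_P(\sqrt k)$. Taking logarithms gives the stated expansion.

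The bounds on $v_\tau$ follow from $\mathrm E_\tau\ell=1$ and $\ell\le C$. Finally, Lemma 4(iii) and Chebyshev's inequality give
$$\hat v=k^{-1}\sum_i\ell_i^2I_i+o_P(1)=v_\tau+o_P(1).\qquad∎$$

*Proof of Theorem 3.* Lemma 2 gives $\theta_n(\mu)=\theta+O(\delta(t))$. With Lemma 3, this proves both assertions about the bias.

Let a superscript $(j)$ refer to level $s_j\tau$. By Theorem 2,
$$\sqrt k\{\hat\theta_n-\theta_n(\mu)\}=\frac\theta{\sqrt k}\sum_i\sum_j\frac{\pi_j}{s_j}\big(\ell_i^{(j)}I_i^{(j)}-s_j\tau\big)+o_P(1).$$
By Lemma 2, the laws $\mathrm P_{s_j\tau}$ and $\mathrm P_\tau$ differ by $o(1)$ in total variation. By Theorem 1, it follows that $\|\ell^{(j)}-\ell\|_\tau\to0$. Hence
$$\tau^{-1}\mathrm E\big(\ell^{(j)}\ell^{(l)}I^{(j)}I^{(l)}\big)=\mathrm E\big\{\ell^{(j)}\ell^{(l)}\min(s_jw^{(j)},s_lw^{(l)})\big\}=\min(s_j,s_l)\,v_\tau+o(1).$$
The leading sum therefore has variance $\theta^2\Lambda v_\tau+o(1)$. Its terms are independent, centered, and bounded by $C/\sqrt k$, so Lindeberg's theorem applies. ∎

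*Proof of Theorem 4.* By (A3), uniformly in $x$,
$$q_Y(\psi_n|x)=Q(t|x)\kappa_n^\theta\{1+O(\eta(t))\},\qquad\text{and hence}\qquad \bar q(\psi_n)=\bar q(\tau)\kappa_n^\theta\{1+O(\eta(t))\}. \tag{S.12}$$
Every $b\in\mathcal B$ has $\min_xx'b/\sigma(x)=1$. The first assertion thus follows from Theorems 1 and 3.

Now assume (A4), and let $\hat r$ be as in the proof of Lemma 3. We have $x'\hat\beta\ge Q(\hat r|x)$ for all $x$, with equality at some point. By Lemma 3 and (A3),
$$\inf_xx'\hat\beta/Q(t|x)=1+O_P(\ln t/t).$$
With (S.12), this gives
$$\ln\inf_x\frac{\hat q_{n,\mathrm E}(\psi_n|x)}{q_Y(\psi_n|x)}=(\hat\theta_n-\theta)\ln\kappa_n+O_P(\varepsilon_n),$$
which is the first expansion.

Since $H_0\ge t-C\ln t$, the function $(1+C\ln t/t)\,x'\beta$ majorizes $Q(t|x)$ for a suitable $C$. Conversely, if $x'b$ majorizes $Q(t|x)$, then (2.2) gives
$$\mu'b\ge\mathrm E_\tau Q(t|X)\ge\mu'\beta\,(1-C\|\ln w\|_\tau/t).$$
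Therefore $\bar q(\tau)/\mu'\beta=1+O(\ln t/t)$. Theorem 2 gives $\ln(\bar X'\hat\beta/\mu'\beta)=o_P(k^{-1/2})$, and the second expansion follows from (S.12).

The coverage statement follows from the first expansion, Theorem 3, and the consistency of $\hat v$. The statement about $U_n(\mu)$ follows from the second expansion and $\bar X-\mu=O_P(n^{-1/2})$. ∎

*Proof of Theorem 5.* By (A5), the functions $Q(t|\cdot)/V$ are eventually concave, bounded, and have uniformly bounded Hessians on a convex body. Hence they are uniformly Lipschitz. Since $f_Z$ is bounded below, (A4) holds. The limit $\sigma$ is concave and differentiable at the interior point $z_0$, so $\mathcal B$ consists of its tangent plane $b^*$. In particular, $r:=H_0(\mu)\sim t$.

(i) Put $\xi=\sqrt\lambda(z-z_0)$. Since $\mu'\beta=Q(r|\mu)$, Taylor's formula and (A5) give
$$\frac{r\{x'\beta-Q(r|x)\}}{\theta Q(r|\mu)}=\zeta'\xi+G(\xi)$$
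for some vector $\zeta=\zeta_\tau$. Here $c|\xi|^2\le G(\xi)\le C|\xi|^2$ on the rescaled support, and $G(\xi)\to\xi'\Gamma_0\xi/2$ pointwise.

By Lemma 1 and the mean value theorem, $H_0(x)-r=\omega(\xi)\{\zeta'\xi+G(\xi)\}$, where $c\le\omega\le C$ and $\omega\to1$ pointwise. The density of $\xi$ under $\mathrm P_\tau$ is thus proportional to
$$p_\tau(\xi)=f_Z(z_0+\xi/\sqrt\lambda)\exp[-\omega(\xi)\{\zeta'\xi+G(\xi)\}].$$

By (2.2), $\int\xi\,p_\tau=0$. If $\zeta\ne0$, the positive part of $(\zeta'\xi/|\zeta|)p_\tau$ has integral at most $C$. The negative part has integral at least $ce^{c|\zeta|}$, as is seen on the set $\{|\xi|\le2,\ \zeta'\xi\le-|\zeta|\}$. Hence $\zeta$ is bounded.

It follows that $p_\tau\le Ce^{-c|\xi|^2}$, and that $p_\tau\ge c$ on the unit ball. Along any subsequence with $\zeta\to\zeta_0$, the law of $\xi$ converges to $\mathrm N(-\Gamma_0^{-1}\zeta_0,\Gamma_0^{-1})$ with all moments. Its mean is zero, so $\zeta_0=0$. Also, $\|\ell-1\|_\tau\to0$, because $Z$ concentrates at $z_0$. This proves (i).

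(ii) The function $\ell(\dot D-1)$ is affine in $\xi$. By Lemmas 2 and 3 and part (i), its coefficients are $O(\varepsilon_n)$. Hence $\dot D(x)=1+O(\sqrt\lambda\,\varepsilon_n)$. Integrating over the levels gives the bound on $\theta_n(x)-\theta$.

Write $\ell\hat D=\hat\alpha+\hat\gamma'\xi$. We first show that $(\hat\alpha,\hat\gamma)=O_P(k^{-1/2})$. Take $M$ fixed in Steps 1 and 2 of Lemma 4. The density of $\xi$ is bounded below on the unit ball. So for $u\in B$, the coefficients of $\ell u$ in the basis $(1,\xi)$ are at most $C\sqrt{M/k}$. The last term in (S.9) is then at most $C\sqrt{Mk\lambda}\,|\bar X-\mu|$, whose expectation is $O(\sqrt{M\tau\lambda})=o(1)$. Step 3 now gives $\mathrm P(\hat u\notin B)\le C/\sqrt M+o(1)$, as required.

We may therefore work on the event that $|\hat\Delta|\le\bar\Delta:=L(1+|\xi|)/\sqrt k$, for a fixed large $L$. Put $\bar f=|\xi|1\{|S|\le\bar\Delta\}$. By the Gaussian bound on $p_\tau$,
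$$n\mathrm E\bar f^2\le2k\mathrm E_\tau(|\xi|^2\sinh\bar\Delta)=O(\sqrt k).$$
Each observation with a zero residual has $|\xi_i|\le(\sum_l\bar f_l^2)^{1/2}=O_P(k^{1/4})$. Applying (S.1) as in Step 5, with envelope $\bar f$, gives
$$\sum_i\xi_i(a_i-I_i)=k\mathrm E_\tau\{\xi(e^{-\hat\Delta}-1)\}+O_P(k^{1/4})=-k\Gamma_0^{-1}\hat\gamma+o_P(\sqrt k).$$
The second equality uses $\hat\Delta=(\hat g/\ell)(\hat\alpha+\hat\gamma'\xi)$, $\|\hat g/\ell-1\|_\tau=o_P(1)$, and the convergence of moments in (i). By (2.1), $\sum_ia_i\xi_i=\tau\sum_i\xi_i=O_P(\sqrt{k\tau\lambda})=o_P(\sqrt k)$. Hence
$$\hat\gamma=\Gamma_0k^{-1}\sum_i\xi_iI_i+o_P(k^{-1/2}).$$

Both $\hat\beta/V$ and $\beta/V$ tend to $b^*$, so $t\ln(x'\hat\beta/x'\beta)=\theta\hat D(x)\{1+o_P(1)\}$. Applying this at each level gives
$$\sqrt{\frac k\lambda}\{\hat\theta_n(x)-\theta_n(x)\}=\theta\,\frac{\mu'b^*}{x'b^*}\,(z-z_0)'\Gamma_0\frac1{\sqrt k}\sum_i\sum_j\frac{\pi_j}{s_j}\xi_iI_i^{(j)}+o_P(1).$$
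The summands are centered by (2.2). By Lemma 2 and the bounded fourth moments of $\xi$ under each $\mathrm P_{s_j\tau}$,
$$\tau^{-1}\mathrm E(\xi\xi'I^{(j)}I^{(l)})\to\min(s_j,s_l)\,\Gamma_0^{-1}.$$
The same moment bound gives Lyapunov's condition, and (ii) follows.

(iii) For any $L>0$, the event $|\hat\theta_n(x)-\theta|\le L$ confines the normalized statistic in (ii) to a deterministic interval of length $2L\sqrt{k/\lambda}$. Its limit law is a nondegenerate normal law. So the probability of this event stays away from one along any subsequence on which $k/\lambda$ is bounded, and tends to zero if $k/\lambda\to0$. Sufficiency is immediate from (ii). ∎

## References

Angrist, J., Chernozhukov, V. and Fernández-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica 74*, pp. 539–563.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications 139*, pp. 165–170.

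Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics 33*, pp. 806–839.

de Wet, T., Goegebeur, Y., Guillou, A. and Osmann, M. (2016). Kernel regression with Weibull-type tails. *Annals of the Institute of Statistical Mathematics 68*, pp. 1135–1162.

Gardes, L. and Girard, S. (2016). On the estimation of the functional Weibull tail-coefficient. *Journal of Multivariate Analysis 146*, pp. 29–45.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics 20*, pp. 305–330.

He, F., Wang, H. J. and Tong, T. (2020). Extremal linear quantile regression with Weibull-type tails. *Statistica Sinica 30*, pp. 1357–1377.

Jurečková, J. (2016). Averaged extreme regression quantile. *Extremes 19*, pp. 41–49.

Jurečková, J. and Picek, J. (2014). Averaged regression quantiles. In *Contemporary Developments in Statistical Theory*, pp. 203–216. Springer.

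Kim, T.-H. and White, H. (2003). Estimation, inference, and specification testing for possibly misspecified quantile regression. *Advances in Econometrics 17*, pp. 107–132.

Knight, K. (2001). Limiting distributions of linear programming estimators. *Extremes 4*, pp. 87–103.

Smith, R. L. (1994). Nonregular regression. *Biometrika 81*, pp. 173–183.

Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535, revised December 2026.
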